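\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\title[Optimal number variance in negative curvature]{The optimal growth rate of the number variance on homogeneous manifolds of negative curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By a theorem of Lazag, homogeneous determinantal projection processes on hyperbolic spaces have a number variance at least proportional to the volume. We find what remains of this bound without the determinantal assumption, on all connected homogeneous Riemannian manifolds of negative curvature. Such a manifold carries an isometry invariant hyperuniform point process if and only if it is not symmetric. In that case, the smallest possible upper exponential growth rate of the number variance is $\sum_i\alpha_i-\max_j(\alpha_1+\dots+\alpha_j)/(j+1)$, where $\alpha_1\geq\alpha_2\geq\cdots$ are the expansion rates of the associated Heintze group. On symmetric spaces, the same formula holds for processes invariant under the stabilizer of a point at infinity.
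\end{abstract}

\maketitle

\section{Introduction}

A point process is hyperuniform when the variance of the number of its points in a large ball is negligible compared to the volume, see \cite{Tor}. On $\R^n$ there is a limit to this phenomenon: for a stationary process, the variance is at least of the order of the volume to the power $1-1/n$ along a sequence of radii. This goes back to Beck \cite{Beck}, see \cite[Theorem 1.1]{BB1}.

In negative curvature, the known lower bounds are of the order of the volume itself. Bj\"orklund and Byl\'ehn \cite[Theorem 1.4]{BB1} proved that no isometry invariant point process on a real hyperbolic space is hyperuniform. Lazag \cite{Laz} gave a volume lower bound on homogeneous Gromov hyperbolic spaces of exponential growth, for invariant determinantal processes with a projection kernel; see \cite{DL}, \cite{ABJ} for particular kernels. The first result allows any process on a special space, and the second a special process on a general space. This suggests that homogeneity and hyperbolicity might always exclude hyperuniformity.

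We show that they do not, already among Riemannian manifolds. We identify the homogeneous manifolds of negative curvature on which the determinantal assumption is needed, and we compute the exponent that replaces the volume law. This exponent never exceeds the Euclidean one, and it can be strictly smaller.

\subsection{Main result}

Let $(S,d)$ be a Riemannian manifold of dimension $n\geq2$ with volume measure $\lambda$. We write $B_R(x)$ for open balls, and $B_R=B_R(o)$ for a base point $o$.

\begin{ass}\label{ass}
The manifold $S$ is connected, its sectional curvature is negative, and its isometry group $G$ acts transitively.
\end{ass}

By a theorem of Heintze \cite{Hei}, $S$ is then a simply connected Lie group $N\rtimes\{a_t\}_{t\in\R}$ with a left invariant metric. Here $N$ is nilpotent with Lie algebra $\fn$, the curve $a_t$ has unit speed and is orthogonal to $N$, and
\[a_t\exp(X)a_{-t}=\exp(e^{tA}X)\]
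for a derivation $A$ of $\fn$ whose eigenvalues have real parts $\alpha_1\geq\dots\geq\alpha_{n-1}>0$. We fix such a presentation and set
\[
\alpha=\alpha_1+\dots+\alpha_{n-1},\qquad
\theta=\max_{1\leq j\leq n-1}\frac{\alpha_1+\dots+\alpha_j}{j+1}.
\]
The space $S$ is Gromov hyperbolic, and $\lambda(B_R)$ is comparable to $e^{\alpha R}$ for $R\geq1$. Let $\omega$ be the limit of $a_t$ in the boundary $\partial S$ as $t\to+\infty$. Its stabilizer $G_\omega\subset G$ contains the left translations, and is thus transitive on $S$.

\begin{thm}\label{thm:main}
Let $S$ satisfy Assumption \ref{ass} and let $0<\rho<\infty$.
\begin{enumerate}
\item[(i)] There are a $G_\omega$-invariant simple point process $\Xi$ of intensity $\rho$ and a constant $C$ such that
\[\var(\Xi(B_R))\leq CR^5e^{(\alpha-\theta)R}\qquad\text{for all }R>1.\]
\item[(ii)] Every point process $\Xi$ of intensity $\rho$ that is invariant under left translations satisfies
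\[\limsup_{R\to\infty}\frac1R\log\var(\Xi(B_R))\geq\alpha-\theta.\]
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:main}
Under Assumption \ref{ass}, there is a $G$-invariant hyperuniform point process of positive finite intensity on $S$ if and only if $S$ is not a symmetric space. In that case, the minimum of $\limsup R^{-1}\log\var(\Xi(B_R))$ over $G$-invariant processes of any given positive finite intensity is $\alpha-\theta$.
\end{cor}

The optimal power of the volume is therefore $1-\theta/\alpha\in[1/2,1-1/n]$. On the real hyperbolic space it equals $1-1/n$. Thus the theorem of \cite{BB1} fails if one only requires invariance under a transitive group of isometries, such as the $ax+b$ group in the plane. For the non-symmetric metrics
\[d\sigma^2+e^{2\sigma}dx^2+e^{2b\sigma}dy^2,\qquad b>1,\]
on $\R^3$, the power is $2/3$ when $b\leq2$ and $(b+2)/(2b+2)$ when $b\geq 2$. For $b>2$ we obtain isometry invariant processes with a smaller exponent than any stationary process in Euclidean $3$-space.

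The non-existence statement in Corollary \ref{cor:main} is a routine extension of \cite{BB1} to the other rank one spaces. We do not claim that the factor $R^5$ is optimal.

\subsection{Scheme of the proof and organisation of the paper}

Section \ref{sec:pp} contains a sampling lemma from discrepancy theory. In section \ref{sec:hom} we introduce coordinates and collect consequences of invariance. In section \ref{sec:geo} we show that, seen from $\omega$, a ball splits into few pieces bounded by uniformly smooth graphs. This allows us to concentrate $\lambda$ on a discrete family of sheets while hardly changing the measure of any ball.

Theorem \ref{thm:main} is proved in section \ref{sec:proof}. For (i), we sample points on the sheets and use the amenability of $G_\omega$. For (ii), we show that a small variance forces the points to be evenly spread in the direction of $\omega$ at a microscopic scale. Comparing different radii, we deduce that a normalized second moment tends to zero, which is impossible for integer valued counts. The Corollary is proved in section \ref{sec:cor}.

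We write $\lesssim$ and $\asymp$ for inequalities up to constants, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

\section{Point processes}\label{sec:pp}

\begin{defi}
A \emph{point process} is a random Radon measure $\Xi$ on $S$ with non-negative integer values on bounded sets. It is \emph{simple} if its atoms almost surely have mass one. It has \emph{intensity} $\rho$ if its mean measure is $\rho\lambda$, and it is \emph{hyperuniform} if $\var(\Xi(B_R))=o(\lambda(B_R))$.
\end{defi}

We put $\Xi(f)=\int f\,d\Xi$. We shall use the following consequence of \cite[Theorem 1.3]{BDGL}, in which the signs are produced by an explicit randomized algorithm.

\begin{thm}\label{thm:gs}
Given finitely many vectors $v_i$ of norm at most $1$ in a real Hilbert space, there are centered random signs $\epsilon_i$ such that $\E\langle c,\sum\epsilon_iv_i\rangle^2\leq40\|c\|^2$ for every vector $c$.
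\end{thm}

The next lemma is the repeated halving argument used in \cite{DM} and \cite{BJ}.

\begin{lem}\label{lem:sampling}
Let $\mu$ be a finite measure on $S$, let $v:S\to\ell^2$ be measurable with $\|v\|\leq1$, and let $J\geq1$ be an integer. There is a point process $\Xi$ with mean measure $\mu$ such that, whenever $f=g+\langle c,v\rangle$ in $L^2(\mu)$,
\[\var(\Xi(f))\leq2^{-J}\mu(f^2)+80\big(\mu(g^2)+\|c\|^2\big).\]
\end{lem}

\begin{proof}
Let $\Xi^J$ be a Poisson process with mean measure $2^J\mu$. Given $\Xi^j=\sum\delta_{y_i}$, apply Theorem \ref{thm:gs} to the vectors $(e_i\oplus v(y_i))/\sqrt2$, with $(e_i)$ orthonormal, and let $\Xi^{j-1}$ consist of the points with $\epsilon_i=1$. As $j$ decreases, $2^{-j}\Xi^j(f)$ is a martingale with initial variance $2^{-J}\mu(f^2)$. Its increment $2^{-j}\sum\epsilon_if(y_i)$ has second moment at most $80\cdot4^{-j}(2^j\mu(g^2)+\|c\|^2)$. Take $\Xi=\Xi^0$ and sum over $j$.
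\end{proof}

\section{Homogeneous processes}\label{sec:hom}

We identify $N$ with $\fn=\R^{n-1}$ by the exponential map, and $S$ with $\R^n$ by $(X,\sigma)\mapsto\exp(X)a_{-\sigma}$. We take $o=0$. If a dot denotes the product of $N$, then
\begin{equation}\label{eq:law}
(X,\sigma)(X',\sigma')=(X\cdot e^{-\sigma A}X',\sigma+\sigma'),\qquad d\lambda=e^{\alpha\sigma}\,dX\,d\sigma.
\end{equation}
Write $s(X,\sigma)=\sigma$. Right translation by $g$ multiplies volumes by $e^{\alpha s(g)}$.

For comparison with Theorem \ref{thm:main}, we check that the conclusion of \cite{Laz} holds here under left invariance alone.

\begin{prop}
Let $\Xi$ be determinantal, with kernel $K$ that of a non-zero locally trace class orthogonal projection. If $|K|$ is invariant under left translations, then $\var(\Xi(\Lambda))\gtrsim\lambda(\Lambda)$ for all bounded Borel sets $\Lambda$.
\end{prop}

\begin{proof}
The variance is the integral of $|K|^2$ over $\Lambda\times(S\setminus\Lambda)$, that is,
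\[\int_S|K(o,g)|^2\lambda(\Lambda\setminus\Lambda g^{-1})\,d\lambda(g)\geq\lambda(\Lambda)\int_S|K(o,g)|^2\big(1-e^{-\alpha s(g)}\big)_+\,d\lambda(g).\]
The last integral is positive, because $|K(o,g)|=|K(o,g^{-1})|$ and $\{s=0\}$ is a null set.
\end{proof}

For general processes, invariance lets us compare counts in small sets. We write $|K|$ for the Lebesgue measure of a set $K$.

\begin{lem}\label{lem:compare}
Let $K'\subset K$ be symmetric convex bodies in $\R^n$. For $\eps$ small enough in terms of $K$ and $K'$, every left invariant point process satisfies
\[\|\Xi(\eps K)\|_2\leq C_n\frac{|K|}{|K'|}\|\Xi(\eps K')\|_2,\qquad
\|\Xi(\eps K')\|_2^2\leq C_n\frac{|K'|}{|K|}\|\Xi(\eps K)\|_2^2,\]
where $C_n$ depends only on $n$.
\end{lem}

\begin{proof}
Take a maximal family $z_1,\dots,z_m\in K$ such that the sets $z_i+K'/4$ are disjoint. The sets $z_i+K'/2$ cover $K$, and $m\asymp|K|/|K'|$. The group law satisfies $(\eps z)(\eps z')=\eps(z+z')+O(\eps^2)$. Hence the left translates $(\eps z_i)(\eps K')$ cover $\eps K$, which gives the first inequality. The translates $(\eps z_i)(\eps K'/8)$ are disjoint and lie in $2\eps K$, so that $m\|\Xi(\eps K'/8)\|_2^2\leq\|\Xi(2\eps K)\|_2^2$. Two applications of the first inequality then give the second.
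\end{proof}

\section{The geometry of $S$}\label{sec:geo}

By homogeneity, the curvature is at most $-\kappa^2$ for some $\kappa>0$. The function $s$ has unit gradient, and its gradient lines, the vertical lines $t\mapsto ya_t$, are geodesics converging to $\omega$. Thus $s$ is a Busemann function at $\omega$, and in particular is convex.

\begin{lem}\label{lem:smooth}
Let $d(x,y)\geq1$ and $d(o,x)+d(o,y)\leq d(x,y)+D$. The derivatives of order $p\geq1$ of $g\mapsto d(x,gy)$ at $g=o$ are bounded in terms of $S$, $p$ and $D$ only.
\end{lem}

\begin{proof}
Subdivide $[x,y]$ by points $x=x_0,\dots,x_\ell=y$ at consecutive distances in $[1,2]$. By hyperbolicity, some $x_j$ with $j<\ell$ is at bounded distance from $o$. For vectors $u_i$ normal to $[x,y]$ at $x_i$, with $u_0=u_\ell=0$, let $P_i=\exp_{x_i}(u_i)$ and
\[L(u,g)=d(P_j,gP_{j+1})+\sum_{i\neq j}d(P_i,P_{i+1}).\]
This is the length of the broken geodesic $P_0,\dots,P_j,gP_{j+1},\dots,gP_\ell$. For $g$ near $o$, transversality shows that $[x,gy]$ is such a path, with $u=u(g)$ smooth. Hence $d(x,gy)=L(u(g),g)$ and $\partial_uL(u(g),g)=0$. By homogeneity, each term of $L$ has uniformly bounded derivatives of every order at $(0,o)$.

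The Hessian $\mathcal H=\partial_u^2L(0,o)$ is block tridiagonal. If $Y$ is the broken Jacobi field with values $u_i$, the second variation formula gives
\[\langle\mathcal Hu,u\rangle\geq\int\big(|Y'|^2+\kappa^2|Y|^2\big)\gtrsim\sum|u_i|^2.\]
Thus $c\leq\mathcal H\leq C$, uniformly in $\ell$. The series $\mathcal H^{-1}=C^{-1}\sum_r(1-\mathcal H/C)^r$ shows, as in \cite{DMS}, that the blocks of $\mathcal H^{-1}$ decay exponentially away from the diagonal. So $\mathcal H^{-1}$ is uniformly bounded for the norm $\max_i|u_i|$.

Differentiate $\partial_uL(u(g),g)=0$ repeatedly. Each block of $\mathcal H\,\partial_g^pu$ is a polynomial with bounded coefficients in the lower derivatives of three consecutive $u_i$. By induction, all derivatives of all $u_i$ are uniformly bounded. Finally, the differential of $d(x,gy)$ is $(\partial_gL)(u(g),g)$, which involves only one term of $L$.
\end{proof}

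\begin{defi}
Fix a maximal $1$-separated subset $\Gamma$ of the subgroup $s^{-1}(\Z)$. For $\gamma\in\Gamma$ and an integer $k\geq0$, the \emph{chart} $(\gamma,k)$ is the map $z\mapsto\gamma za_{-k}$ from $\R^n$ to $S$.
\end{defi}

We now split a ball according to where the rays towards $\omega$ merge with the ray from its center. Ozawa \cite{Oza} uses a decomposition of this kind for hyperbolic graphs.

\begin{prop}\label{prop:pieces}
There are constants $k_0\geq1$, $C$ and a compact set $\Omega_0\subset\R^n$ such that, for all $x\in S$ and $R\geq1$, one can write $\one_{B_R(x)}=\sum f_{m,k}$, over the integers $m\geq0$ and $k$ with $m+|k|\leq R+C$, where $|f_{m,k}|\leq1$ and:
\begin{enumerate}
\item[(a)] if $k<k_0$, the support of $f_{m,k}$ has diameter at most $C$;
\item[(b)] if $k\geq k_0$, then in some chart $(\gamma,k)$ the function $f_{m,k}$ reads
\[\psi(X,\sigma)\one\{\sigma<\sigma_*(X)\},\]
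where $\psi$ is supported in $\Omega_0$, and $\psi$, $\sigma_*$ are smooth, with $C^p$ norms bounded in terms of $S$ and $p$ only.
\end{enumerate}
\end{prop}

\begin{proof}
Suppose first that $d(o,x)\leq1$. Choose $\chi_0\in C_c^\infty(\fn)$ with values in $[0,1]$ and equal to $1$ near $0$, and put $\chi_m=\chi_0-\chi_0\circ e^{A}$ for all $m\geq1$. Then $\sum_{m\geq0}\chi_m(e^{-mA}X)=1$. Choose also $\eta\in C_c^\infty(-1,1)$ with $\eta\geq0$ and $\sum_{j\in\Z}\eta(\cdot-j)=1$. The functions
\[y=a_m\,(X,\sigma)\,a_{-k}\longmapsto\chi_m(X)\eta(\sigma),\qquad m\geq0,\ k\in\Z,\]
sum to $1$. Let $f_{m,k}$ be their products with $\one_{B_R(x)}$.

Let $V$ be a fixed compact neighbourhood of the support of $\chi_m$, not containing $0$ if $m\geq1$. We claim that for $X\in V$ and $|\sigma|\leq3$,
\begin{equation}\label{eq:dist}
d(x,y)=m+|k|+O(1).
\end{equation}
The upper bound is the triangle inequality. For $k<0$ the lower bound follows from $d(o,y)\geq|s(y)|$. For $k\geq0$ we use that the ideal triangle $o,y,\omega$ is thin. There are thus $m',k'\geq0$ such that $d(o,y)\geq m'+k'-O(1)$ and such that
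\[a_{-m'}ya_{k'}=\big(e^{(m-m')A}X,\ \sigma+k-m+m'-k'\big)\]
is bounded. This forces $m'\geq m-O(1)$, and then $k'\geq k-O(1)$, proving \eqref{eq:dist}. In particular $f_{m,k}=0$ unless $m+|k|\leq R+C$. Assertion (a) follows from $y=a_{m-k}(e^{kA}X,\sigma)$.

Let $k\geq k_0$, with $k_0$ large. By \eqref{eq:dist} and Lemma \ref{lem:smooth}, the function $F(z)=d(a_{-m}x,za_{-k})$ has uniformly bounded derivatives on $V\times[-3,3]$. The convex function $u\mapsto d(a_{-m}x,(X,u))$ is $m+O(1)$ at $u=0$ and $m+k+O(1)$ at $u=k+\sigma$, so $\partial_\sigma F\geq1/2$. By the implicit function theorem, $\{F<R\}$ is, in this region, the set below a graph with uniformly bounded derivatives. We obtain $\sigma_*$ by truncating smoothly the values of this graph outside $[-1,1]$, and multiplying by a cutoff supported in $V$ and equal to $1$ on the support of $\chi_m$.

For general $x$, first translate by an element $\gamma_0\in s^{-1}(\Z)$ with $d(\gamma_0,x)\leq1$. Then replace $\gamma_0a_m$ by a nearest point $\gamma\in\Gamma$. This changes $z$ by a bounded left translation, which preserves the form (b) by \eqref{eq:law}.
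\end{proof}

The Proposition gives $\lambda(B_R)\lesssim e^{\alpha R}$. The opposite bound follows from $B_1a_{1-R}\subset B_R$. From now on, $\Omega$ is a fixed cube with integer vertices containing a sufficiently large neighbourhood of $\Omega_0$.

Let $\fn_+$ be the sum of the generalized eigenspaces of $A$ whose eigenvalues have real part greater than $\theta$. It is an ideal, because $A$ is a derivation. The cosets of the normal subgroup $N_+=\exp\fn_+$ are the affine subspaces parallel to $\fn_+$. Put $n_+=\dim\fn_+$ and $\alpha_-=\sum_{\alpha_i\leq\theta}\alpha_i$. The definition of $\theta$ says that $\sum_i(\alpha_i-\theta)_+=\theta$. Therefore $n_+\geq1$ and
\begin{equation}\label{eq:theta}
\alpha_-+n_+\theta=\alpha-\theta.
\end{equation}

\begin{prop}\label{prop:sheets}
There is a positive measure $\tl$ on $S$ with the following properties.
\begin{enumerate}
\item[(a)] It is invariant under right translations by $N_+$, and $\sup_x\tl(B_1(x))<\infty$.
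\item[(b)] In any chart $(\gamma,k)$, its restriction to $\Omega$ is at most $e^{\alpha k}\,\nu'(dX)\,d\sigma$, where $\nu'$ has mass $O(1)$ and is carried by $O(e^{\alpha_-k})$ cosets of $N_+$.
\item[(c)] For all $x\in S$ and $R\geq1$, we have $|\tl(B_R(x))-\lambda(B_R)|\lesssim R^2$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix an integer $p>\alpha/\alpha_{n-1}$. Partition $N/N_+$ into the Voronoi cells $g\cdot E_g$ of a maximal $1$-separated set of points $g$, for a left invariant metric. The sets $E_g$ are uniformly bounded. By Carath\'eodory's convexity theorem, as in Tchakaloff's quadrature \cite{Tch}, Lebesgue measure on $E_g$ can be replaced by a positive measure on $\overline{E_g}$ that has a bounded number of atoms and the same moments of degree less than $p$. Do this in every cell, and let $\nu$ be the measure on $N$ obtained by integrating the Haar measures of the cosets of $N_+$ against the result. Define
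\[\nu_j=e^{-\alpha j}(e^{-jA})_*\nu,\qquad\tl=\sum_{j\in\Z}\nu_j(dX)\,e^{\alpha\sigma}\eta(\sigma-j)\,d\sigma.\]
With $dX$ in place of $\nu$, these formulas would give $dX$ and $\lambda$. Right invariance under $N_+$ is clear. By \eqref{eq:law}, in the chart $(\gamma,k)$ the measure $\tl$ reads
\begin{equation}\label{eq:chart}
e^{\alpha k}\sum_{i\in\Z}\nu'_{k+i}(dX)\,e^{\alpha\sigma}\eta(\sigma-i)\,d\sigma,
\end{equation}
where $\nu_j'$ is a left translate of $\nu_j$. Only bounded $i$ contribute on $\Omega$. For $j=k+i$, the measure $\nu'_j$ is built from cells $g'\cdot e^{-jA}E_g$ of bounded diameter and of volume $\asymp e^{-\alpha_-k}$, and it gives each cell its correct mass. This proves (b) and, taking $k=0$, the rest of (a).

Let $f$ be a smooth function on $N$ supported in a fixed compact set, and let $\bar f$ be its integral along the cosets of $N_+$. On $E_g$, the function $Y\mapsto\bar f(g'\cdot e^{-jA}Y)$ differs from a polynomial of degree less than $p$ by $O(\|e^{-jA}\|^p\|f\|_{C^p})$. Summing over the cells, we get
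\[\Big|\int f\,d\nu'_j-\int f\,dX\Big|\lesssim e^{-\alpha k}\|f\|_{C^p}.\]
Apply this to $f(X)=\int_{-\infty}^{\sigma_*(X)}\psi(X,\sigma)e^{\alpha\sigma}\eta(\sigma-i)\,d\sigma$. By \eqref{eq:chart}, $|\tl(f_{m,k})-\lambda(f_{m,k})|\lesssim1$ for $k\geq k_0$. The same holds for $k<k_0$ by (a). There are $O(R^2)$ pieces, whence (c).
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{The construction}

For each chart $(\gamma,k)$, each $l\geq0$ and each half-open dyadic cube $D\subset\Omega$ of side $2^{-l}$, let $v(y)$ have the coordinate
\[\frac{c_*}{(k+1)(l+1)}\,\one\{y\in\gamma Da_{-k}\}.\]
For given $y$, $k$ and $l$, only a bounded number of these are non-zero, since $\Gamma$ is separated. So $\|v\|\leq1$ for a small constant $c_*>0$.

Apply Lemma \ref{lem:sampling} to $v$ and to the restriction of $\rho\tl$ to $B_J$. Fix a unit vector $Z\in\fn_+$ and move each particle $y$ to $y\exp(uZ)$, with independent uniform variables $u\in[0,1]$. This last step only serves to make the limit simple. Call the resulting process $\Xi^{(J)}$. On any fixed bounded set, its mean measure is $\rho\tl$ for large $J$.

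Let $f=f_{m,k}$ be a piece of $B_R(x)$ with $k\geq k_0$, read in its chart, and let $L=\lceil\theta k/\log2\rceil$. Let $f_l$ be constant on the dyadic cubes of side $2^{-l}$ and equal to $f$ at their centers, and put $f_{-1}=0$. Both $\psi$ and $\sigma_*$ are uniformly Lipschitz. So in each vertical column of such cubes, $f_l-f_{l-1}$ is $O(1)$ on $O(1)$ cubes and $O(2^{-l})$ on the others. The sum of the squares of its values over a column is therefore $O(1)$.

By Proposition \ref{prop:sheets}(b) and \eqref{eq:theta}, the number of columns of level $l\leq L$ with positive $\tl$-measure is
\[\lesssim e^{\alpha_-k}2^{Ln_+}\lesssim e^{(\alpha-\theta)k}.\]
Discarding the other columns in $f_L=\sum_{l\leq L}(f_l-f_{l-1})$, we find that $f_L=\langle c,v\rangle$ $\tl$-almost everywhere, with
\[\|c\|^2\lesssim\sum_{l\leq L}k^2(l+1)^2e^{(\alpha-\theta)k}\lesssim k^5e^{(\alpha-\theta)k}.\]

In the chart, the final displacement has size $O(|e^{-kA}Z|)=O(2^{-L})$. Hence both $|f-f_L|$ and the change of $f$ under this displacement are bounded by
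\[O_f=C\big(2^{-L}+\one\{|\sigma-\sigma_*(X)|\leq C2^{-L}\}\big)\one_\Omega.\]
Proposition \ref{prop:sheets}(b) gives $\tl(O_f^2)\lesssim e^{(\alpha-\theta)k}$. Condition on the particles before displacement. The conditional variance of $\Xi^{(J)}(f)$ has expectation at most $\rho\tl(O_f^2)$. The conditional mean is the linear statistic of a function $\langle c,v\rangle+g$ with $|g|\leq2O_f$. Lemma \ref{lem:sampling} thus yields
\[\limsup_{J\to\infty}\var\big(\Xi^{(J)}(f_{m,k})\big)\lesssim k^5e^{(\alpha-\theta)k}.\]
For $k<k_0$, the choice $c=0$ gives the bound $O(1)$.

We add the standard deviations over $m+|k|\leq R+C$ and use Proposition \ref{prop:sheets}(c). For a suitable $C$, the processes $\Xi=\Xi^{(J)}$ then satisfy, in the upper limit as $J\to\infty$,
\begin{equation}\label{eq:K1}
\E\big(\Xi(B_R(x))-\rho\lambda(B_R)\big)^2\leq CR^5e^{(\alpha-\theta)R},\qquad x\in S,\ R>1.
\end{equation}
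Given everything else, a displaced particle falls in a prescribed ball of radius $r$ with probability $O(r)$. Also, before displacement, counts in balls of bounded radius have bounded second moments. Hence, counting particles with multiplicity,
\begin{equation}\label{eq:K2}
\E\,\#\{\text{pairs of particles in }B_1(x)\text{ at distance}<r\}\leq Cr,\qquad x\in S,\ 0<r<1.
\end{equation}

Let $\mathcal K$ be the set of laws of point processes satisfying \eqref{eq:K1} and \eqref{eq:K2}. It is convex and $G$-invariant. The bound \eqref{eq:K1} gives tightness for the vague topology, both of $\mathcal K$ and of the sequence $\Xi^{(J)}$.

Both conditions pass to weak limits. The count in \eqref{eq:K2} is lower semicontinuous. For \eqref{eq:K1}, Fatou's lemma applies whenever the limit almost surely does not charge $\partial B_R(x)$. For fixed $x$ this excludes countably many radii, which are recovered by increasing limits. Thus $\mathcal K$ is compact and non-empty.

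In a proper geodesic hyperbolic space with cocompact isometry group, the stabilizer of a boundary point is amenable (\cite{Ada}, see also \cite[Section 3]{CCMT}). So $G_\omega$ fixes a point of $\mathcal K$. The corresponding process is simple by \eqref{eq:K2}. Its mean measure is a multiple of $\lambda$, and this multiple is $\rho$ by \eqref{eq:K1}. This proves (i).

\subsection{The lower bound}

Suppose that $\Xi$ is left invariant, has intensity $\rho$, and satisfies $\var(\Xi(B_R))\leq e^{bR}$ for large $R$, where $b<\alpha-\theta$. Fix $\beta$ with
\[\theta<\beta<\alpha-b,\]
and for large $t$ put
\[\eps=e^{-\beta t},\qquad\Xi_t(E)=\Xi(Ea_{-t}),\qquad q_t(K)=\|\Xi_t(\eps K)\|_2.\]
The process $\Xi_t$ is left invariant and has intensity $\rho e^{\alpha t}$. Conjugation by $a_u$ is the linear map $\delta_u(X,\sigma)=(e^{uA}X,\sigma)$, and by invariance
\begin{equation}\label{eq:scaling}
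(\delta_u)_*\Xi_t\text{ has the law of }\Xi_{t-u}.
\end{equation}

Let $\cB$ be the unit ball of $\fn$, let $K_M=\cB\times[-M,M]$ for $M\geq1$, and write $q=q_t(K_1)$. A non-negative integer valued variable $Y$ satisfies $\E Y^2\geq\E Y$, as well as $\|Y\|_2\geq\E Y$. Therefore
\begin{equation}\label{eq:integer}
q^2\gtrsim\eps^ne^{\alpha t},\qquad q\gtrsim\eps^ne^{\alpha t}.
\end{equation}
Left translations act separately on $X$ and on $\sigma$. So Lemma \ref{lem:compare} gives, for $z$ in a fixed bounded set and $t\geq t(M)$,
\begin{equation}\label{eq:local}
\|\Xi_t(z+\eps K_M)\|_2\asymp q_t(K_M),
\end{equation}
with constants independent of $M$.

The next proposition plays the role of the Fourier estimate in Beck's method \cite{Beck}. Here balls only control frequencies $\xi$ with a non-zero vertical component $\xi_n$. We write $\varphi_\eps(z)=\varphi(z/\eps)$, and $*$ denotes Euclidean convolution.

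\begin{prop}\label{prop:key}
Let $\widehat\varphi\in C_c^\infty(\{\xi_n\neq0\})$. For every real smooth function $\chi$ supported in a small enough neighbourhood of $0$, we have as $t\to\infty$
\[\E\int_{\R^n}|\varphi_\eps*(\chi\Xi_t)|^2\,dz=o(q^2).\]
\end{prop}

\begin{proof}
\emph{Step 1: the phase.} For $w=(W,h)$ and $z=(X,\sigma)$, let
\[F(w,z)=d(w,za_{-t})-t.\]
By Lemma \ref{lem:smooth} with $x=o$, the derivatives of $F$ are bounded uniformly in $t$ for $w,z$ near $0$. Its derivatives in $w$ are also uniformly bounded for $w$ near $0$ and all $z$ with $|F(w,z)|\leq1$.

The function $F-(\sigma-h)$ is non-negative and vanishes when $X=W$. Hence
\begin{equation}\label{eq:taylor}
F(w,z)=\sigma-h+\tfrac12\langle H(X-W),X-W\rangle+O(|w|^3+|z|^3),
\end{equation}
where $H$ is the Hessian along $N$ of $d(\cdot,a_{-t})+s$ at its minimum $o$. Convexity of $s$ and Hessian comparison give $H\geq\kappa$. Write
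\[F(w,z)-F(w,z')=\langle z-z',V(w,z,z')\rangle,\qquad V=\int_0^1\nabla_zF(w,z'+u(z-z'))\,du.\]
There are small constants $r_0,r_1,c_0>0$, independent of $t$ and $\varphi$, such that the following hold for $|W|<r_0$ and $|h|\leq r_1$.
\begin{enumerate}
\item[(A)] For $|z|,|z'|\leq r_1$, we have $|F(w,z)|\leq1/2$, and $(W,\tau)\mapsto\xi=\tau V$ is a diffeomorphism of $\{|W|<r_0\}\times(0,\infty)$ onto an open cone, with uniform bounds for $\tau$ in compact sets. The image of $\{|W|<r_0/2\}$ contains the cone $\mathcal C=\{(\xi',\xi_n):|\xi'|<c_0\xi_n\}$.
\item[(B)] For $|z'|\leq r_1/2$, $|z|>r_1$ and $|F(w,z)|\leq1$, the map $\Theta=(\nabla_wF,F)(w,\cdot)$ satisfies $|\Theta(z)-\Theta(z')|\gtrsim1$.
\end{enumerate}
Indeed, \eqref{eq:taylor} gives $V=(-HW,1)+O(|W|^2)$ when $h=0$ and $z=z'=0$, so (A) follows from the inverse function theorem. It also shows that $\Theta$ is uniformly bi-Lipschitz on $\{|z|\leq r_1\}$. Thus $\Theta(z')$ stays away from the image of the sphere $\{|z|=r_1\}$. But $\Theta$ records the polar coordinates of $za_{-t}$ around $w$, so it is a homeomorphism from the complement of a point onto the product of the unit cotangent sphere at $w$ with $(-t,\infty)$. Every path from $\Theta(z')$ to $\Theta(z)$ in this product meets the image of that sphere, and (B) follows.

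\emph{Step 2: reductions.} Constants may now depend on $\varphi$ and $\chi$. Splitting $\varphi$ in two and conjugating one part, we may assume that $\xi_n>0$ on the support of $\widehat\varphi$. By \eqref{eq:scaling}, we may replace $(\Xi_t,\varphi,\chi)$ by $(\Xi_{t-u},\varphi\circ\delta_{-u},\chi\circ\delta_{-u})$ for a fixed $u$, keeping the numbers $\eps$ and $q$. For large $u$, the new $\widehat\varphi$ is supported in $\mathcal C$. We shall only use $\eps\asymp e^{-\beta t}$, the bounds \eqref{eq:integer}, and $\|\Xi_t(z+\eps K_1)\|_2\lesssim q$ on bounded sets. All of these survive the replacement. So we assume that $\widehat\varphi$ is supported in $\mathcal C$, and $\chi$ in $\{|z|\leq r_1/2\}$.

Let $\mu=\Xi_t-\rho e^{\alpha t}\lambda$. Since $\int\varphi=0$, the function $\varphi_\eps*(\chi e^{\alpha t}\lambda)$ has $L^2(\R^n)$ norm $O(\eps^{n+1}e^{\alpha t})=o(q)$. It is thus enough to prove the statement with $\mu$ in place of $\Xi_t$. Cutting into cubes of side $\eps$, we note that
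\begin{equation}\label{eq:energy}
\E\iint_{|z|,|z'|\leq r_1}\Big(1+\frac{|z-z'|}\eps\Big)^{-n-1}d|\mu|(z)\,d|\mu|(z')\lesssim\eps^{-n}q^2.
\end{equation}

\emph{Step 3: two oscillatory integrals.} Let $\zeta\in C_c^\infty(-1,1)$ be real and equal to $1$ on $[-1/2,1/2]$, and let $\vartheta\in C_c^\infty(-r_1,r_1)$ be real with integral $1$. Let $\mathcal J(w,\tau,z,z')$ be the absolute Jacobian in (A). For $|W|<r_0$, $|h|<r_1$ and $\tau>0$, put
\[g(w,\tau,z')=\vartheta(h)\,\chi(z')^2\,\big|\widehat\varphi(\tau V(w,z',z'))\big|^2\,\mathcal J(w,\tau,z',z').\]
This function has uniformly bounded derivatives. It vanishes unless $|W|\leq r_0/2$ and $\tau$ lies in a fixed compact interval $I\subset(0,\infty)$. Define
\begin{align*}
T(w,\tau)&=\int e^{i\tau F(w,z)/\eps}\zeta(F(w,z))\,d\mu(z),\\
T'(w,\tau)&=\int e^{i\tau F(w,z')/\eps}g(w,\tau,z')\,d\mu(z').
\end{align*}
Below, integrals in $(w,\tau)$ are taken over $|W|<r_0$, $|h|<r_1$, $\tau\in I$.

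Let $\Delta(w,r)=\Xi(B_{t+r}(w))-\rho\lambda(B_{t+r})=\mu\{F(w,\cdot)<r\}$. Integration by parts gives
\[T(w,\tau)=-\int_{-1}^1e^{i\tau r/\eps}\Big(\frac{i\tau}\eps\zeta(r)+\zeta'(r)\Big)\Delta(w,r)\,dr.\]
By Plancherel's theorem in $r$, the hypothesis on the variance, and \eqref{eq:integer},
\begin{equation}\label{eq:T}
\E\iint|T|^2\,dw\,d\tau\lesssim\eps^{-1}e^{bt}=o(e^{\alpha t})=o(\eps^{-n}q^2).
\end{equation}

Next, $\iint T\overline{T'}\,dw\,d\tau=\iint\mathcal L(z,z')\,d\mu(z)\,d\mu(z')$, where
\[\mathcal L(z,z')=\iint e^{i\tau(F(w,z)-F(w,z'))/\eps}\zeta(F(w,z))\,g(w,\tau,z')\,dw\,d\tau.\]
If $|z|>r_1$, the gradient of the phase in $(w,\tau)$ is bounded below by (B), and repeated integration by parts gives $\mathcal L=O(\eps^p)$ for every $p$. Moreover $\mathcal L$ vanishes unless $za_{-t}\in B_{t+2}$, and the $|\mu|$-mass of this set has second moment $e^{O(t)}$. These $z$ therefore contribute $o(1)$ in expectation.

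If $|z|\leq r_1$, we change variables by (A) for each $h$. This is Kuranishi's device, see \cite{Hor}. We get
\[\mathcal L(z,z')=\int e^{i\langle z-z',\xi\rangle/\eps}\mathcal A(z,z',\xi)\,d\xi,\qquad\mathcal A(z',z',\xi)=\chi(z')^2|\widehat\varphi(\xi)|^2,\]
where $\mathcal A$ has uniformly bounded derivatives and uniformly bounded support in $\xi$. The difference $\mathcal A-\chi(z)\chi(z')|\widehat\varphi(\xi)|^2$ and its derivatives in $\xi$ are $O(|z-z'|)$. After $n+2$ integrations by parts, its contribution to $\mathcal L$ is $O\big(\eps(1+|z-z'|/\eps)^{-n-1}\big)$. Using \eqref{eq:energy} for this error and Plancherel's theorem for the main term, we obtain
\begin{equation}\label{eq:pairing}
\E\iint T\overline{T'}\,dw\,d\tau=(2\pi)^n\eps^{-n}\,\E\int|\varphi_\eps*(\chi\mu)|^2\,dz+o(\eps^{-n}q^2).
\end{equation}
The same change of variables shows that the kernel of $\iint|T'|^2$ is $O\big((1+|z-z'|/\eps)^{-n-1}\big)$. So $\E\iint|T'|^2\lesssim\eps^{-n}q^2$ by \eqref{eq:energy}. By \eqref{eq:T} and the Cauchy--Schwarz inequality, the left side of \eqref{eq:pairing} is $o(\eps^{-n}q^2)$, and the Proposition follows.
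\end{proof}

\begin{cor}\label{cor:flat}
There is a constant $C$ such that, for each $M\geq1$, we have $q_t(K_1)\leq CM^{-1}q_t(K_M)$ for all large enough $t$.
\end{cor}

\begin{proof}
Choose a Schwartz function $\phi\geq\one_{K_1}$ with compactly supported Fourier transform. With $\zeta$ as above, write $\phi=\varphi+\psi$, where $\widehat\psi(\xi)=\widehat\phi(\xi)\zeta(M\xi_n)$. Proposition \ref{prop:key} applies to $\varphi$, and uniformly in $M$,
\[|\psi(X,\sigma)|\lesssim M^{-1}(1+|X|+|\sigma|/M)^{-n-1}.\]
Take $\chi$ as in that Proposition, with $0\leq\chi\leq1$, supported in the unit ball and equal to $1$ near a closed ball $U$ centered at $0$. For $z\in U$ and large $t$,
\[\Xi_t(z+\eps K_1)\leq|\varphi_\eps*(\chi\Xi_t)(z)|+|\psi_\eps|*(\chi\Xi_t)(z).\]
Covering the support of $\chi$ by translates of $\eps K_M$ and using \eqref{eq:local}, we see that the last term has $L^2$ norm at most $CM^{-1}q_t(K_M)$. The quadratic mean over the process and over $z\in U$ now gives
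\[q\leq o(q)+C'M^{-1}q_t(K_M),\]
with $C'$ independent of $M$.
\end{proof}

We can now conclude. Consider the normalized second moment
\[P_t(K)=\frac{q_t(K)^2}{e^{\alpha t}\eps^n|K|}.\]
Fix $u>0$, and let $M=e^{\beta u}$, $\cE=Me^{-uA}\cB$ and $K^*=\cE\times[-M,M]$. We have $\delta_u(\eps K^*)=e^{-\beta(t-u)}K_1$, so \eqref{eq:scaling} gives $P_t(K^*)=P_{t-u}(K_1)$. Apply Corollary \ref{cor:flat} and then the two inequalities of Lemma \ref{lem:compare}. For large $t$, with constants independent of $u$,
\[
P_t(K_1)\lesssim\frac{P_t(K_M)}M\lesssim\frac{|\cB|}{M|\cB\cap\cE|}P_t(K_M\cap K^*)\lesssim\frac{|\cB|}{M|\cB\cap\cE|}P_{t-u}(K_1).
\]
The semi-axes of $\cE$ are $M$ divided by the singular values of $e^{uA}$. Hence, as $u\to\infty$,
\[
\frac{|\cB|}{|\cB\cap\cE|}\asymp\max_{0\leq j<n}M^{-j}\big\|{\textstyle\bigwedge^j}e^{uA}\big\|
=\max_{0\leq j<n}e^{(\alpha_1+\dots+\alpha_j-j\beta+o(1))u}\leq e^{(\theta+o(1))u}.
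\]
Since $\beta>\theta$, we can fix $u$ so that $P_t(K_1)\leq\frac12P_{t-u}(K_1)$ for all large $t$. Then $P_t(K_1)$ tends to zero along an arithmetic progression, which contradicts \eqref{eq:integer}. This proves (ii). \qed

\section{Proof of Corollary \ref{cor:main}}\label{sec:cor}

The geodesics converging to $\omega$ are the vertical lines, so $N$ is transitive on $\partial S\setminus\{\omega\}$. If $G\neq G_\omega$, it follows that $G$ is transitive on $\partial S$. As $G_\omega$ is transitive on $S$, we have $G=G_oG_\omega$, where $G_o$ is the stabilizer of $o$. Thus $G_o$ is transitive on $\partial S$, hence on the unit tangent sphere at $o$. The space is then two-point homogeneous, and such spaces are symmetric \cite{Sza}. Consequently $G=G_\omega$ whenever $S$ is not symmetric, and Theorem \ref{thm:main} gives both the existence of a hyperuniform process and the value of the minimum.

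Suppose now that $S$ is symmetric, necessarily of rank one. We follow \cite{BB1}. Let $\Xi$ be $G$-invariant, with positive intensity and finite variances. By \cite[Theorem 1.1]{BB2}, there is a positive measure $\Sigma$ on the set of positive definite spherical functions $\Phi$ such that
\[\var(\Xi(B_R))=\int\Big|\int_{B_R}\Phi\,d\lambda\Big|^2d\Sigma(\Phi).\]
The measure $\Sigma$ is not zero, because a count with mean $1/2$ has positive variance.

The area of the sphere of radius $r$ is asymptotic to a positive multiple of $e^{\alpha r}$. Moreover, each $\Phi$ satisfies either $\Phi(r)\gtrsim e^{-\alpha r/2}$, or
\[\Phi(r)=e^{-\alpha r/2}\big(\mathrm{Re}(ce^{i\ell r})+o(1)\big)\]
with $\ell>0$ and $c\neq0$, see \cite[Chapter IV]{Hel}. In both cases, the Ces\`aro means in $R$ of $e^{-\alpha R}|\int_{B_R}\Phi\,d\lambda|^2$ have a positive lower limit. By Fatou's lemma, so do those of $e^{-\alpha R}\var(\Xi(B_R))$. Hence $\Xi$ is not hyperuniform. \qed

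\end{document}
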